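\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\pr}{\vartheta}
\newcommand{\barq}{\overline{Q}}
\newcommand{\barx}{\overline{X}}
\newcommand{\barz}{\overline{Z}}
\newcommand{\bars}{\bar{s}}
\newcommand{\setq}{\mathscr{Q}}
\newcommand{\sets}{\mathscr{S}}
\newcommand{\calJ}{\mathcal{J}_{\alpha}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{$\al$-robust utility maximization with several intractable claims: A convex order approach}
\author{Claude}
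\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\al$-robust utility maximization in a complete market when the investor holds several bounded intractable claims. Their laws are known, but their dependence on the market and on each other is not. Chen and Xu characterized the solution for one claim and weighted exponential utilities. With several claims, the best case becomes a multi-marginal transport problem. We prove that, under a balance condition on the slopes of the claims' quantiles, the possible laws of their sum are exactly those below the comonotonic sum in convex order. This description holds for all families of $n\ge2$ claims with slopes in $[1,\kappa]$ if and only if $n\ge\max\{3,\kappa+1\}$. We then solve the investment problem for one arbitrary bounded claim together with a balanced, possibly empty, family. The utility is increasing, $C^1$ and strictly concave, with marginal utility vanishing at infinity and finite dual value. An optimal payoff exists and is characterized by a variational system. Its law is unique if $\al<1$ or if there is only one claim. Max--min formulas give its quantile, up to one multiplier, for a single claim and, when $0<\al<1$, for a balanced family alone. For arbitrary bounded claims, the construction is optimal up to a terminal cash amount equal to the second largest range of the claims.
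\end{abstract}

\section{Introduction}

In the portfolio model of Merton \cite{M69}, an investor selects a strategy $\pi$ to maximize the expected utility $\E[u(X^\pi(T))]$ of her terminal wealth. If she also receives payments from outside the market, this expectation depends on a joint law that she may be unable to estimate. A payment of which only the marginal law is known is called an \emph{intractable claim}. Three lines of research are relevant here.

\begin{description}
\item[Worst-Case Models.] Hou and Xu \cite{HX16} introduced intractable claims in a mean--variance setting. Li, Xu and Zhou \cite{LXZ23} treated worst-case expected utility for general strictly concave utilities. Later work allows an uncertain marginal law \cite{GLM25} or studies insurance design \cite{FX26}. For a concave utility and known marginals, additional claims do not complicate the worst case, since they can be replaced by their comonotonic sum.

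\item[$\al$-Robust Models.] Chen and Xu \cite{CX26} put weight $\al$ on the best case and $1-\al$ on the worst. They assume one claim with a Lipschitz and differentiable quantile, a weighted exponential utility, and an unbounded pricing kernel with a smooth quantile. Their main results \cite[Theorems 3.10 and 3.11]{CX26} identify the optimal payoff from a solution of a variational inequality, provided that a solution meeting the budget exists.

\item[Sums with Given Marginals.] A sum of integrable random variables lies below the comonotonic sum in convex order. The converse question, which laws actually occur, is much harder. For identical marginals, Mao and Wang \cite{MW15} showed that the convex order bound becomes exact for averages as the number of summands tends to infinity. Mao, Wang and Wang \cite{MWW19} proved that it is exact for three or more standard uniform variables, and not for two. Conditions for a \emph{constant} sum to be attainable are given in \cite{PWW13,WW16}.
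\end{description}

This paper extends the theorem of Chen and Xu to claims $\pr_0,\pr_1,\dots,\pr_n$. We maximize $J_\al(X^\pi(T))$, where $\al\in[0,1]$ and
\begin{equation}\label{Jdef}
J_\al(X):=(1-\al)\inf_{Y_i\sim\pr_i}\E\Big[u\Big(X+\sum_{i=0}^nY_i\Big)\Big]
+\al\sup_{Y_i\sim\pr_i}\E\Big[u\Big(X+\sum_{i=0}^nY_i\Big)\Big].
\end{equation}
Their model is the case $n=0$. When $n\ge1$, the claims can offset each other as well as the payoff $X$, so the most favourable law of their sum depends on $X$. Under the assumptions of Section~\ref{sec:pf}, we proceed as follows.

\begin{enumerate}
\item \textbf{Attainable Sums.} If the slopes of the quantiles of $\pr_1,\dots,\pr_n$ satisfy a balance condition, the convex order bound is exact (Theorem~\ref{agg}). This includes the result of \cite{MWW19} for three or more uniform variables. We know of no earlier exact description for a general class of continuous marginals. Duality for sums with given marginals goes back to Gaffke and R\"uschendorf \cite{GR81}, and second-order conditions for multi-marginal transport were studied by Pass \cite{P12}. Our additional step is to count level crossings of the derivatives of the dual potentials, which forces the potentials to be concave.

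\item \textbf{Quantile Reformulation.} For a balanced family and any further bounded claim $\pr_0$, the investment problem becomes a concave program in two functions.

\item \textbf{Existence and Explicit Solutions.} We prove that an optimal payoff exists and characterize it (Theorem~\ref{main}). For $n=0$ this removes the exponential structure, the smoothness of the two quantiles, and the solvability hypothesis from \cite{CX26}. The formula in that case is an instance of ironing \cite{T11}, written in the max--min form known from isotonic regression (see \cite{JMZ19}). For a balanced family alone and $0<\al<1$, the optimality system has two coupled obstacles, and we solve it by nesting such formulas.

\item \textbf{Sharpness.} Consider $n\ge2$ claims with slopes in $[1,\kappa]$, with $\pr_0=0$ and $0<\al<1$. The reformulation is always exact if and only if $n\ge\max\{3,\kappa+1\}$ (Proposition~\ref{sharp}). For arbitrary bounded claims, we bound its error in cash terms independently of $n$ (Proposition~\ref{approx}).
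\end{enumerate}

Section~\ref{sec:pf} sets up the model. Section~\ref{sec:qf} describes the attainable sums and solves the investment problem. Section~\ref{sec:ex} gives examples and the sharpness results, and Section~\ref{sec:con} concludes.

\paragraph{Notations and Conventions.}
We write $F_X$ and $Q_X$ for the distribution function and the right-continuous quantile of $X$, and $X\sim Y$ for equality in law. Quantiles are extended to $0$ and $1$ by limits. As in \cite{CX26}, RCI stands for right-continuous and nondecreasing. For an RCI function $f\ge0$ on $(0,1)$, the measure $\mathrm{d}f$ on $[0,1)$ includes the mass $f(0+)$ at $0$. Functions on $(0,1)$ are also regarded as random variables under Lebesgue measure, and integrals without limits are over $(0,1)$. For bounded $X$ and $Y$, the convex order $X\preceq Y$ means that $\E[\phi(X)]\le\E[\phi(Y)]$ for every convex $\phi:\mathbb R\to\mathbb R$.

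\section{Problem Formulation}\label{sec:pf}

Let $(\Omega,\mathbb F,\mathbb P)$ carry an $m$-dimensional Brownian motion $W$ with augmented filtration $\{\mathcal F_t\}$, and fix a horizon $T>0$.

\subsection{Financial Market Model}

We use the standard complete market of \cite{KS98,CX26}. The interest rate $r$, the invertible volatility matrix $\sigma$ and the market price of risk $\theta$ are progressively measurable. The rate $r$ is bounded below, $\int_0^T(|r|+|\theta|^2)\dd t<\infty$ a.s., and the stochastic exponential of $-\int_0^\cdot\theta^\top\mathrm{d}W$ is a martingale. The pricing kernel
\[
\rho:=\exp\Big(-\int_0^T\big(r+\tfrac12|\theta|^2\big)\dd t-\int_0^T\theta^\top\mathrm{d}W\Big)
\]
is then positive and integrable. Its law may have atoms. We put
\[
k(p):=Q_\rho(1-p),\qquad p\in(0,1),
\]
and fix an $\mathcal F_T$-measurable uniform variable $U$ with $\rho=k(U)$; see \cite{X14}.

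\subsection{Investment Problem}

\noindent\textbf{Admissible Portfolios.} Starting from $x>0$, wealth evolves as
\[
\mathrm{d}X^\pi=(rX^\pi+\pi^\top\sigma\theta)\dd t+\pi^\top\sigma\dd W .
\]
A progressively measurable $\pi$ is admissible if $\int_0^T|\sigma^\top\pi|^2\dd t<\infty$ and $X^\pi\ge0$ a.s. The problem is
\begin{equation}\label{dyn}
\sup_{\pi\text{ admissible}}J_\al(X^\pi(T)).
\end{equation}

\noindent\textbf{Intractable Claim Specification.} The claims $\pr_0,\dots,\pr_n$, $n\ge0$, are bounded, with quantiles $q_0,\dots,q_n$. After translating the claims and the argument of $u$, we may assume that $q_i(0)=0$. The comonotonic sum of $\pr_1,\dots,\pr_n$ has the quantile
\[
c:=q_1+\dots+q_n .
\]
We call the family $\pr_1,\dots,\pr_n$ \emph{balanced} if it is empty, or if there are finite constants $l_i\ge0$ and $L_i>0$ such that
\begin{equation}\label{slopes}
l_i\le\frac{q_i(p')-q_i(p)}{p'-p}\le L_i,\qquad 0\le p<p'\le1,\quad 1\le i\le n,
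\end{equation}
and one of the following conditions holds, where $\Lambda:=l_1+\dots+l_n$.
\begin{itemize}
\item[(B1)] $L_i\le\Lambda-l_i$ for all $i$, and $l_il_j\le4(\Lambda-l_i-l_j)^2$ for all $i\ne j$.
\item[(B2)] The claims have a common law, $l_i=l$ and $L_i=L$ for all $i$, and $(n-1)^2\,l\ge2L$.
\end{itemize}
Condition (B1) says that no claim and no pair of claims dominates the rest. For $l_i=1$ and $L_i=\kappa$ it reads $n\ge\max\{3,\kappa+1\}$. Nothing beyond boundedness is required of $\pr_0$. Balance is assumed only where we say so.

\medskip
\noindent\textbf{Utility Specification.} The utility $u\in C^1([0,\infty))$ is strictly increasing and strictly concave, with $u'(\infty)=0$. With $\tilde u(z):=\sup_{y\ge0}\{u(y)-yz\}$, we assume that
\begin{equation}\label{dual}
\E[\tilde u(\delta\rho)]<\infty\qquad\text{for all }\delta>0 .
\end{equation}
This holds whenever $u$ is bounded above, and hence for all the utilities in \cite{CX26}.

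\section{Quantile Formulation}\label{sec:qf}

We follow the quantile method of \cite{HZ11,LXZ23,CX26}. The evaluation of the best case requires a new result, which is proved in Section~\ref{sec:agg}.

\subsection{A Static Optimization Problem}

Each admissible terminal wealth satisfies $\E[\rho X]\le x$. Conversely, each $\mathcal F_T$-measurable $X\ge0$ with $\E[\rho X]=x$ is replicated by an admissible portfolio \cite{KS98}. Since $J_\al$ is monotone, \eqref{dyn} reduces to
\begin{equation}\label{static}
\sup\big\{J_\al(X):\ X\ge0\text{ is $\mathcal F_T$-measurable},\ \E[\rho X]\le x\big\}.
\end{equation}

The extremes in \eqref{Jdef} may be taken over all joint laws with the prescribed marginals, on any probability space. Indeed, let $(X',Y_0',\dots,Y_n')$ have such a law, and let $\ep>0$. Since $\Omega$ is atomless, we can construct $(Y_i)$ on each level set of $\lfloor X/\ep\rfloor$ so that $(\lfloor X/\ep\rfloor,(Y_i))\sim(\lfloor X'/\ep\rfloor,(Y_i'))$. The two expected utilities differ by at most $\ep u'(0)$.

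We use the following classical facts; see \cite{R13} for (a) and (c), and \cite{S65} for (b).

\begin{lemma}\label{classical}
\begin{itemize}
\item[(a)] Among sums of bounded variables with given marginals, the comonotonic sum is the largest in convex order. For two summands, the anticomonotonic sum is the smallest.
\item[(b)] For bounded $X$ and $Y$, we have $X\preceq Y$ if and only if they admit a coupling with $\E[Y\mid X]=X$.
\item[(c)] For $X,Y\ge0$,
\[
\int Q_X(p)Q_Y(1-p)\dd p\le\E[XY]\le\int Q_X(p)Q_Y(p)\dd p .
\]
If $\E[XY]<\infty$, equality on the left (right) holds exactly when $X$ and $Y$ are anticomonotonic (comonotonic).
\end{itemize}
\end{lemma}

The inequalities between expected utilities that follow from (a) remain true when one nonnegative summand is unbounded, by truncation and monotone convergence. Define
\[
\sets:=\{s\in L^\infty(0,1):\ s\preceq c\}.
\]
Members of $\sets$ take values in $[0,c(1)]$, and $\sets$ is convex and closed under a.e.\ convergence. By (b) and (c), every bounded $h\ge0$ satisfies
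\begin{equation}\label{support}
\max_{s\in\sets}\int hs\dd p=\int Q_h\,c\dd p ,
\end{equation}
the maximum being attained by a rearrangement of $c$ comonotonic with $h$.

\subsection{Attainable Sums of Claims}\label{sec:agg}

Call a law \emph{attainable} if it is the law of $Y_1+\dots+Y_n$ for some $Y_i\sim\pr_i$. To identify these laws we need two lemmas. The first counts level crossings.

\begin{lemma}\label{cross}
Let $f$ be a bounded function on a bounded open interval, with $f(y)-y$ nonincreasing. Let $D$ be the set where $f$ is differentiable, and put
\[
N^\pm(z):=\#\{y\in D:\ f(y)=z,\ \pm f'(y)>0\}.
\]
Then, for every Borel set $B$,
\begin{equation}\label{area}
\int_D\ind_B(f(y))\,(f'(y))^\pm\dd y=\int_BN^\pm(z)\dd z .
\end{equation}
Moreover, $N^+$ is integrable and $N^-\le N^++1$ a.e. If $N^+=0$ a.e., then $f$ is nonincreasing.
\end{lemma}

\begin{proof}
The set $D$ is a countable union of measurable sets on which $f$ is Lipschitz, so \eqref{area} is the area formula \cite[3.1.8 and 3.2.5]{F69}. Since $f'\le1$, $N^+$ is integrable.

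Fix $a<b$ with $f(a)<f(b)$. The function $M(y):=\sup_{[a,y]}f$ is nondecreasing and $1$-Lipschitz on $[a,b]$. Consider the points where $f$ or $M$ is not differentiable, or where $M'=0$. Their image under $M$ is a null set. Take $z\in(f(a),f(b))$ outside this image, and let $y\in(a,b)$ be the first point with $M(y)=z$. As $f$ is continuous at $y$, we have $f(y)=z$. Thus $M-f\ge0$ vanishes at $y$, and $f'(y)=M'(y)>0$.

Hence, for a.e.\ $z\in(f(a),f(b))$, some point of $(a,b)$ is counted by $N^+(z)$. This proves the last assertion. Now discard the exceptional levels of all rational pairs $(a,b)$. Between any two points counted by $N^-(z)$ there are rationals $a<b$ with $f(a)<z<f(b)$, and therefore a point counted by $N^+(z)$. So $N^-(z)\le N^+(z)+1$.
\end{proof}

The second lemma is the only place where the inequalities in (B1) are used. For weights $v_j\ge0$ that vanish whenever $l_j=0$, write
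\[
V_i:=\sum_{j\ne i}v_j,\qquad \xi_i:=\frac{V_i^2}{L_i},\qquad \eta_i:=\frac{v_i^2}{l_i},
\]
with $0/0:=0$. We say that the weights \emph{suit} a set $A\subseteq\{1,\dots,n\}$ if
\begin{equation}\label{suit}
\xi_i>0\ \text{ and }\ \xi_i\ge\eta_i\ \text{ for } i\in A,
\qquad
\sum_{i\in A}(\xi_i-2\eta_i)\ge\sum_{j\notin A}\eta_j .
\end{equation}

\begin{lemma}\label{weights}
Under (B1), every nonempty $A$ is suited by some weights. Under (B2), the weights $v_j=1$ suit $A=\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
The second statement is immediate. Assume (B1). We take $v_j=l_j$ for $j\notin A$, so that the last sum in \eqref{suit} equals $t:=\sum_{j\notin A}l_j$.

If $A=\{i\}$, take $v_i=0$. Then $0<L_i\le t$, so $\xi_i=t^2/L_i\ge t$, while $\eta_i=0$.

If $|A|\ge3$, take $v_i=l_i/2$ on $A$. Then $V_i\ge(\Lambda-l_i)/2\ge L_i/2$, so
\[
\xi_i\ge V_i/2\ge L_i/4\ge l_i/4=\eta_i,\qquad i\in A .
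\]
With $V:=\sum_jv_j$, we also get
\[
\sum_{i\in A}\xi_i\ge\frac12\sum_{i\in A}(V-v_i)\ge V=2\sum_{i\in A}\eta_i+t .
\]

Finally let $|A|=2$, say $A=\{1,2\}$. Here $t>0$. Otherwise (B1) would give $l_1l_2=0$, and then $L_1\le0$ or $L_2\le0$. Take $v_i=tl_i/(2t+l_i)$ for $i=1,2$. From $V_1=2t(t+l_2)/(2t+l_2)$ and $L_1\le t+l_2$ we obtain
\[
\xi_1\ge\frac{4t^2(t+l_2)}{(2t+l_2)^2},\qquad \eta_i=\frac{t^2l_i}{(2t+l_i)^2}.
\]
Since $l_1\le t+l_2$ and $2t+l_2\le3t+l_1\le2(2t+l_1)$, we have $\xi_1\ge\eta_1$. Also $\xi_1-2\eta_2\ge2t^2/(2t+l_2)$. The same bounds hold with the indices exchanged. It remains to note that
\[
\frac{2t^2}{2t+l_1}+\frac{2t^2}{2t+l_2}\ge t
\]
is equivalent to $4t^2\ge l_1l_2$, which is part of (B1).
\end{proof}

\begin{thm}[Attainable Sums]\label{agg}
Let $\pr_1,\dots,\pr_n$ be balanced. The law of a bounded variable $S$ is attainable if and only if $S\preceq c$.
\end{thm}

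\begin{proof}
($\Longrightarrow$) This is Lemma~\ref{classical}(a).

($\Longleftarrow$) We may assume $n\ge1$. Put $I_i:=[0,q_i(1)]$. By \eqref{slopes}, the law of $\pr_i$ dominates $L_i^{-1}$ times Lebesgue measure on $I_i$. If $l_i>0$, it has a density bounded by $l_i^{-1}$.

\emph{Step 1: dual potentials.} Among all couplings of $S$ with $Y_i\sim\pr_i$, choose one that minimizes $\E[R^2]$, where
\[
R:=Y_1+\dots+Y_n-S .
\]
We shall prove that $R=0$. We use Kantorovich duality for a continuous cost on a product of compact intervals \cite{K84,R13}. It states that a minimizer exists and that there are continuous functions $\psi,\varphi_1,\dots,\varphi_n$ with
\begin{equation}\label{pot}
\psi(z)+\sum_i\varphi_i(y_i)\le\frac12\Big(\sum_iy_i-z\Big)^2,\qquad z\in[0,c(1)],\ y_i\in I_i,
\end{equation}
with equality a.s.\ at $(S,Y_1,\dots,Y_n)$.

Replace $\varphi_1,\dots,\varphi_n$ in turn by the largest function that \eqref{pot} permits. Then $\varphi_i(y)-y^2/2$ is an infimum of affine functions with uniformly bounded slopes, so it is concave and Lipschitz. Under (B2), we further replace every $\varphi_i$ by $n^{-1}\sum_j\varphi_j$. This preserves \eqref{pot} by symmetry. It also preserves the expectation of the left side, and hence the a.s.\ equality.

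Lemma~\ref{cross} applies to the right derivative $f_i$ of $\varphi_i$ on the interior of $I_i$. Let $D_i$ and $N_i^\pm$ be the corresponding objects. The set $D_i$ has full Lebesgue measure in $I_i$, so $Y_i\in D_i$ a.s.\ if $l_i>0$.

\emph{Step 2: a second-order inequality.} Put $\beta_i:=f_i'(Y_i)$ if $Y_i\in D_i$, and $\beta_i:=0$ otherwise. The function $\varphi_i$ has a second-order Taylor expansion at each point of $D_i$. Expanding \eqref{pot} at a point of equality gives, a.s.,
\begin{equation}\label{second}
R=f_i(Y_i)\ \text{ if }Y_i\in D_i,
\qquad
\sum_i\beta_ie_i^2\le\Big(\sum_ie_i\Big)^2,
\end{equation}
for all $e\in\mathbb R^n$ supported on $\{i:Y_i\in D_i\}$. Taking $e_i=1$ and $e_j=-1$ shows that at most one $\beta_i$ is positive.

Let $v$ be weights as above. On $\{\beta_i>0\}$, take $e_j=v_j$ for $j\ne i$ and $e_i=-V_i-\ep$. This yields
\[
\beta_i(V_i+\ep)^2-\ep^2\le\sum_jv_j^2\beta_j^-\qquad\text{for all }\ep\ge0 .
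\]
If $V_i>0$, the left side exceeds $\beta_iV_i^2$ for small $\ep>0$. Therefore
\begin{equation}\label{key}
\sum_iV_i^2\beta_i^+\le\sum_jv_j^2\beta_j^-\quad\text{a.s.},
\end{equation}
and the inequality is strict on $\{\beta_i>0\}$ whenever $V_i>0$.

\emph{Step 3: the potentials are concave.} Suppose that some $N_i^+$ does not vanish a.e. Then there are a nonempty set $A$ and a bounded Borel set $B$ of positive measure such that
\[
\{i:N_i^+(z)\ge1\}=A\qquad\text{for all }z\in B .
\]
Under (B2) the $f_i$ coincide, so $A=\{1,\dots,n\}$. In either case, Lemma~\ref{weights} supplies weights that suit $A$. By \eqref{second}, the bounds on the laws of the claims, and Lemma~\ref{cross},
\[
\E[\ind_B(R)\beta_i^+]\ge\frac1{L_i}\int_BN_i^+\dd z,
\qquad
v_j^2\,\E[\ind_B(R)\beta_j^-]\le\eta_j\int_B(N_j^++1)\dd z<\infty .
\]
In particular, $\{R\in B,\ \beta_i>0\}$ has positive probability for $i\in A$. Multiplying \eqref{key} by $\ind_B(R)$ and taking expectations therefore gives
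\[
\int_B\Big(\sum_{i\in A}(\xi_i-\eta_i)N_i^+(z)-\sum_{j=1}^n\eta_j\Big)\dd z<0 .
\]
But $N_i^+\ge1$ on $B$ for $i\in A$, so the integrand is nonnegative by \eqref{suit}. This contradiction shows that every $N_i^+$ vanishes a.e. By Lemma~\ref{cross}, every $\varphi_i$ is concave.

\emph{Step 4: the residual vanishes.} By \eqref{pot} and its equality case, a.s.
\[
\varphi_i(y)-\varphi_i(Y_i)\le R(y-Y_i)+\tfrac12(y-Y_i)^2\qquad\text{for all }y\in I_i .
\]
Apply this at $Y_i+\ep(y-Y_i)$, use concavity, divide by $\ep$ and let $\ep\downarrow0$. This removes the quadratic term.

Since $S\preceq c$, Lemma~\ref{classical}(b) provides, on an enlarged space, a uniform variable $U'$ with $\E[c(U')\mid S,Y_1,\dots,Y_n]=S$. Take $y=q_i(U')$, which has the law of $Y_i$. Summing over $i$ and taking expectations, we find
\[
0\le\E\Big[R\Big(c(U')-\sum_iY_i\Big)\Big]=\E\Big[R\Big(S-\sum_iY_i\Big)\Big]=-\E[R^2].
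\]
Hence $S=Y_1+\dots+Y_n$ a.s.
\end{proof}

\subsection{Quantile Reformulation}

Let $\setq$ be the set of RCI functions $Q:(0,1)\to[0,\infty)$ whose cost $C(Q):=\int Qk\dd p$ is finite. For $(Q,s)\in\setq\times\sets$, define
\[
\calJ(Q,s):=\int\Big[(1-\al)\,u\big(Q(p)+q_0(p)+c(p)\big)+\al\,u\big(Q(p)+q_0(1-p)+s(p)\big)\Big]\dd p .
\]
For every $\delta>0$, the integrand lies between $u(0)$ and
\begin{equation}\label{bound}
\tilde u(\delta k(p))+\delta k(p)\big(Q(p)+q_0(1)+c(1)\big).
\end{equation}
Thus $\calJ$ is finite by \eqref{dual}. It is jointly concave in $(Q,s)$.

\begin{lemma}\label{rep}
If $X\ge0$ and $\E[\rho X]<\infty$, then
\[
J_\al(X)\le\sup_{s\in\sets}\calJ(Q_X,s),
\]
with equality when $\pr_1,\dots,\pr_n$ are balanced.
\end{lemma}

\begin{proof}
By Lemma~\ref{classical}(c), $C(Q_X)\le\E[\rho X]$, so $Q_X\in\setq$. By Lemma~\ref{classical}(a), the infimum in \eqref{Jdef} equals $\int u(Q_X+q_0+c)\dd p$.

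For the supremum, take any coupling and first let $X$ be bounded. Put $Z:=X+Y_0$, $S:=Y_1+\dots+Y_n$ and $Z^*:=Q_X(U)+q_0(1-U)$. Then $Z^*\preceq Z$. By Lemma~\ref{classical}(b), we can couple a copy of $(Z,S)$ with $U$ so that $\E[Z\mid U]=Z^*$. Define $s$ by $s(U)=\E[S\mid U]$. Then $s\preceq S\preceq c$, and Jensen's inequality gives
\[
\E[u(Z+S)]\le\int u\big(Q_X(p)+q_0(1-p)+s(p)\big)\dd p .
\]
For unbounded $X$, apply this to $X\wedge j$, take the supremum over $s$, and let $j\to\infty$. This proves the inequality.

If the family is balanced and $s\in\sets$, Theorem~\ref{agg} gives a joint law of $(Y_1,\dots,Y_n)$ whose sum is distributed as $s(U)$. Conditioning on the sum, we couple it with $U$ so that $\sum_{i\ge1}Y_i=s(U)$. Together with $Q_X(U)$ and $Y_0=q_0(1-U)$, this coupling attains the last integral.
\end{proof}

We are led to the quantile problem
\begin{equation}\label{quant}
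v(x):=\sup\big\{\calJ(Q,s):\ (Q,s)\in\setq\times\sets,\ C(Q)\le x\big\}
\end{equation}
and, for $\lam>0$, to its Lagrangian form
\begin{equation}\label{lagr}
\sup_{(Q,s)\in\setq\times\sets}\big\{\calJ(Q,s)-\lam C(Q)\big\}.
\end{equation}
We have $C(Q_X)\le\E[\rho X]$ and $\E[\rho Q(U)]=C(Q)$. By Lemma~\ref{rep}, the value of \eqref{static} is therefore at most $v(x)$, and it equals $v(x)$ for a balanced family.

\begin{lemma}\label{exist}
\begin{itemize}
\item[(a)] If $(Q_j,s_j)\to(Q,s)$ a.e.\ in $\setq\times\sets$ and $\sup_jC(Q_j)<\infty$, then $\limsup_j\calJ(Q_j,s_j)\le\calJ(Q,s)$.
\item[(b)] The suprema in \eqref{quant}, \eqref{lagr} and Lemma~\ref{rep} are attained. In each of \eqref{quant} and \eqref{lagr}, the optimal $Q$ is unique if $\al<1$ or $n=0$, and the optimal pair is unique if $0<\al<1$.
\item[(c)] A pair solves \eqref{quant} if and only if it has cost $x$ and solves \eqref{lagr} for some $\lam>0$.
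\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{bound}, the integrands of $\calJ(Q_j,s_j)-\delta C(Q_j)$ have a common integrable upper bound. Fatou's lemma gives
\[
\limsup_j\calJ(Q_j,s_j)\le\calJ(Q,s)+\delta\sup_jC(Q_j).
\]
Now let $\delta\downarrow0$.

(b) A maximizing sequence has bounded costs. For \eqref{lagr} this follows from \eqref{bound} with $\delta=\lam/2$. Since $Q_j(p)\int_p^1k\dd t\le C(Q_j)$, Helly's theorem yields a subsequence with $Q_j\to Q$ a.e., and $C(Q)\le\liminf_jC(Q_j)$. The $s_j$ are bounded in $L^2$, so suitable convex combinations of $s_j,s_{j+1},\dots$ converge a.e.\ to some $s\in\sets$. The same combinations of the pairs are maximizing by concavity, and they converge to $(Q,s)$. By (a), this pair is optimal. The argument also works with $Q$ fixed. The uniqueness statements follow from the strict concavity of $u$.

(c) Adding a positive constant to $Q$ strictly increases $\calJ$. So optimal pairs have cost $x$, and $v$ is strictly increasing. Being finite and concave on $[0,\infty)$, $v$ has a supergradient $\lam>0$ at $x$. Hence
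\[
\calJ(Q,s)-\lam C(Q)\le v(C(Q))-\lam C(Q)\le v(x)-\lam x
\]
for all pairs, with equality at every solution of \eqref{quant}. The converse is immediate.
\end{proof}

\subsection{Optimal Solutions to \eqref{lagr} and \eqref{static}}

Given $\lam>0$ and $(\barq,\bars)\in\setq\times\sets$, define
\begin{gather*}
\barz(p):=\barq(p)+q_0(1-p)+\bars(p),\qquad h:=u'(\barz),\\
g:=(1-\al)\,u'(\barq+q_0+c)+\al h,\qquad H(p):=\int_p^1(\lam k-g)\dd t .
\end{gather*}
Here $\barz$ represents total wealth in the best case. The functions $h$ and $g$ are bounded, and $H$ is continuous on $[0,1]$.

\begin{thm}[Optimality Conditions]\label{char}
The pair $(\barq,\bars)$ solves \eqref{lagr} if and only if
\begin{equation}\label{system}
H\ge0,\qquad\int_{[0,1)}H\dd\barq=0,\qquad\al\int h\bars\dd p=\al\int Q_h\,c\dd p .
\end{equation}
\end{thm}

\begin{proof}
($\Longrightarrow$) Since $u'$ is bounded and continuous, we may differentiate under the integral along bounded perturbations. The perturbation $\barq+\ep\ind_{[p,1)}$ gives $H(p)\ge0$. For $0<\ep<1$ and $j\ge1$, the function $\barq-\ep(\barq\wedge j)$ belongs to $\setq$. Hence, by Fubini's theorem,
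\[
0\ge\int(\lam k-g)(\barq\wedge j)\dd p=\int_{[0,1)}H\dd(\barq\wedge j).
\]
Letting $j\to\infty$ gives the second condition. Finally, the perturbations $\bars+\ep(s-\bars)$ show that $\al\int h(s-\bars)\dd p\le0$ for all $s\in\sets$. By \eqref{support}, this is the third condition.

($\Longleftarrow$) By Tonelli's theorem, the first two conditions give $\int gQ\dd p\le\lam C(Q)$ for all $Q\in\setq$, with equality at $\barq$. Concavity, \eqref{support} and the third condition then yield
\[
\calJ(Q,s)-\calJ(\barq,\bars)\le\int g(Q-\barq)\dd p+\al\int h(s-\bars)\dd p\le\lam\big(C(Q)-C(\barq)\big).\qedhere
\]
\end{proof}

When $n=0$, the third condition is void. If in addition $\barq$ is locally absolutely continuous and $\barq(0)=0$, the first two reduce to $\min\{\barq',H\}=0$ a.e., which is the variational inequality of \cite{CX26}.

We next solve \eqref{system}. Let $F(y,t)$, for $y\ge0$ and $t\in(0,1)$, take values in $(-\infty,\infty]$. Suppose that each $F(y,\cdot)$ is measurable with an integrable negative part. Define
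\begin{equation}\label{iron}
\calI[F](p):=\sup_{0\le a\le p}\ \inf_{p<b\le1}\ \inf\Big\{y\ge0:\ \int_a^bF(y,t)\dd t\le0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. This is a nondecreasing function from $(0,1)$ to $[0,\infty]$. Inside $\calI[\cdot]$, the letters $y$ and $t$ always denote the two arguments of $F$.

\begin{lemma}\label{comp}
Let $f\ge0$ be RCI and let $\gamma$ be integrable. Suppose that $G(p):=-\int_p^1\gamma\dd t$ is nonnegative and vanishes on the support of $\mathrm{d}f$. Let $p_*\in[0,1]$ satisfy $p_*=0$ or $G(p_*)=0$.
\begin{itemize}
\item[(a)] If, for each $y$, $F(y,\cdot)>\gamma$ a.e.\ on $\{t>p_*:f(t)>y\}$, then $\calI[F]\ge f$ on $(p_*,1)$.
\item[(b)] If, for each $y$, $F(y,\cdot)\le\gamma$ a.e.\ on $\{t<p_*:f(t)<y\}$, then $\calI[F]\le f$ on $(0,p_*)$.
\end{itemize}
In particular, $\calI[F]=f$ if $F$ is strictly decreasing in $y$ and $F(f(t),t)=\gamma(t)$ a.e.
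\end{lemma}

\begin{proof}
(a) Let $p>p_*$ with $f(p)>0$, and put $a:=\max\{p_*,\inf\{t:f(t)\ge f(p)\}\}$. The infimum here lies in the support of $\mathrm{d}f$. So $a\le p$ and $G(a)=0$. For $b>p$ and $y<f(p)$,
\[
\int_a^bF(y,t)\dd t>\int_a^b\gamma\dd t=G(b)\ge0 .
\]
Thus $\calI[F](p)\ge f(p)$.

(b) Let $p<p_*$ and $y>f(p)$, and put $b:=\min\{p_*,\sup\{t:f(t)<y\}\}$. By right-continuity, $b>p$. The point $b$ equals $p_*$ or lies in the support of $\mathrm{d}f$, so $G(b)=0$. For every $a\le p$ we get $\int_a^bF(y,t)\dd t\le-G(a)\le0$. Thus $\calI[F](p)\le y$.

For the last statement, use (a) with $p_*=0$ and (b) with $p_*=1$.
\end{proof}

\begin{prop}\label{formula}
Let $(\barq,\bars)$ solve \eqref{lagr}.
\begin{itemize}
\item[(a)] If $n=0$, then
\begin{equation}\label{one}
\barq=\calI\big[(1-\al)u'(y+q_0(t))+\al u'(y+q_0(1-t))-\lam k(t)\big].
\end{equation}
\item[(b)] If $\pr_0=0$ and $0<\al<1$, then $\bars$ has a nonincreasing version for which $\barz$ is RCI, and
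\begin{equation}\label{obstacle}
K(p):=\int_p^1\big(\barz(t)-\barq(t)-c(1-t)\big)\dd t\ge0,\qquad K(0)=\int_{[0,1)}K\dd\barz=0 .
\end{equation}
Moreover, $\barq$ is obtained by evaluating successively
\begin{equation}\label{many}
\begin{aligned}
Q^w&:=\calI\big[(1-\al)u'(y+c(t))+\al u'(w)-\lam k(t)\big],\qquad w\ge0,\\
\barz&=\calI\big[Q^y(t)+c(1-t)-y\big],\\
\barq&=\calI\big[(1-\al)u'(y+c(t))+\al u'(\barz(t))-\lam k(t)\big].
\end{aligned}
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
By Theorem~\ref{char}, Lemma~\ref{comp} applies with $f=\barq$, $\gamma=g-\lam k$ and $G=H$. Its last statement gives \eqref{one} and the third line of \eqref{many}. We prove the rest of (b).

By Lemma~\ref{classical}(a), replacing $\bars$ by its nonincreasing rearrangement does not lower $\calJ$. By uniqueness, $\bars$ equals this rearrangement a.e., and we take its right-continuous version. Next,
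\[
\int h\bars\dd p\le\int Q_hQ_{\bars}\dd p\le\int Q_h\,c\dd p,
\]
and \eqref{system} forces equality. So $h$ and $\bars$ are comonotonic. If $p<p'$ and $\barz(p)>\barz(p')$, then $\bars(p)>\bars(p')$ and $h(p)<h(p')$. Such pairs form a null set, and by right-continuity there are none. Hence $\barz$ is RCI.

Since $\bars\preceq c$, we have $K\ge0$ and $K(0)=K(1)=0$. As $h$ is nonincreasing, the third condition in \eqref{system} reads
\[
0=\int h(p)\big(c(1-p)-\bars(p)\big)\dd p=\int hK'\dd p=\int_{(0,1)}K\dd(-h).
\]
Because $u'$ is strictly decreasing, $\mathrm{d}(-h)$ and $\mathrm{d}\barz$ have the same support in $(0,1)$. This proves \eqref{obstacle}.

Since $\bars$ is nonincreasing, $\mathrm{d}\barz\le\mathrm{d}\barq$ on $(0,1)$. Therefore $H$ vanishes on the support of $\mathrm{d}\barz$ in $(0,1)$. Fix $w\ge0$. If $\{\barz>w\}$ is nonempty, its left endpoint is $0$ or a zero of $H$. If $\{\barz<w\}$ is nonempty, its right endpoint is a zero of $H$. Use these endpoints as $p_*$ in parts (a) and (b) of Lemma~\ref{comp}, respectively, with $f=\barq$, $G=H$ and the function $F$ that defines $Q^w$. We obtain
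\[
Q^w\ge\barq\ \text{ a.e.\ on }\{\barz>w\},\qquad Q^w\le\barq\ \text{ a.e.\ on }\{\barz<w\}.
\]
Put $\gamma(t):=\barq(t)+c(1-t)-\barz(t)$. Then $Q^w(t)+c(1-t)-w$ exceeds $\gamma(t)$ a.e.\ on the first set, and is at most $\gamma(t)$ a.e.\ on the second. Apply Lemma~\ref{comp} once more, with $f=\barz$ and $G=K$, taking $p_*=0$ in (a) and $p_*=1$ in (b). This gives the second line of \eqref{many}.
\end{proof}

We can now state our main result.

\begin{thm}[Solution of the Investment Problem]\label{main}
In the setting of Section~\ref{sec:pf}, let $\pr_0$ be any bounded claim and let $\pr_1,\dots,\pr_n$ be balanced, with $n=0$ allowed. Let $\al\in[0,1]$ and $x>0$.
\begin{itemize}
\item[(a)] There exist $\lam>0$ and $(\barq,\bars)\in\setq\times\sets$ satisfying \eqref{system} and $C(\barq)=x$. For every such triple, $\barx:=\barq(U)$ solves \eqref{static}, its replicating portfolio solves \eqref{dyn}, and the optimal value is $v(x)$. Conversely, the quantile of every optimal payoff belongs to such a triple.
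\item[(b)] If $\al<1$ or $n=0$, all optimal payoffs have the same quantile $\barq$. If in addition $F_\rho$ is continuous, then $\barq(1-F_\rho(\rho))$ is the only optimal payoff.
\item[(c)] The optimal quantile is given by \eqref{one} if $n=0$, and by \eqref{many} if $\pr_0=0$ and $0<\al<1$. In both cases some $\lam>0$ makes the cost of the resulting function equal to $x$, and any such $\lam$ may be used.
\end{itemize}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{exist} and Theorem~\ref{char}, such triples exist and correspond exactly to the solutions of \eqref{quant}. The payoff $\barx$ has price $x$, and Lemma~\ref{rep} gives $J_\al(\barx)\ge\calJ(\barq,\bars)=v(x)$. So $\barx$ is optimal. Conversely, if $X$ is optimal, Lemmas~\ref{rep} and~\ref{exist}(b) give $s\in\sets$ with $\calJ(Q_X,s)=v(x)$. As $C(Q_X)\le x$, this pair solves \eqref{quant}.

(b) Uniqueness of the quantile follows from Lemma~\ref{exist}(b). An optimal $X$ satisfies $x\ge\E[\rho X]\ge C(\barq)=x$, so it is anticomonotonic with $\rho$ by Lemma~\ref{classical}(c). For continuous $F_\rho$, this means that $X=\barq(1-F_\rho(\rho))$ a.s.

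(c) By Lemma~\ref{exist}(b) and Proposition~\ref{formula}, the formulas give the optimal quantile of \eqref{lagr} for every $\lam>0$. Now apply Lemma~\ref{exist}(c).
\end{proof}

\section{Examples and Sharpness}\label{sec:ex}

\subsection{Balanced Families}

The numerical study in \cite{CX26} uses uniform and truncated normal claims. Both types give small balanced families.
\begin{itemize}
\item Three or more uniform claims with equal ranges satisfy (B1). So do three uniform claims with ranges $2$, $1$ and $1$.
\item Suppose a density on a compact interval has $\sup/\inf\le\kappa$. Then $n\ge1+\sqrt{2\kappa}$ claims with this density satisfy (B2). For a normal law truncated at one standard deviation on each side, three claims suffice. At two standard deviations, five suffice.
\item To a family satisfying (B1) one may add any number of claims whose quantiles are $\Lambda$-Lipschitz, by giving them $l_i=0$ and $L_i=\Lambda$. These claims may have atoms.
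\end{itemize}

\subsection{Several Claims versus One Claim}

In this subsection $\pr_0=0$, and the family $\pr_1,\dots,\pr_n$ is nonempty and balanced. One might try to merge the family into a single claim with quantile $c$ and then apply \cite{CX26}. If $0<\al<1$ and $\rho$ is unbounded, this always gives a strictly smaller value.

To see this, note that the merged problem has an optimal quantile $\barq$, by Theorem~\ref{main} with $n=0$. If the two values agreed, $(\barq,c(1-\cdot))$ would solve \eqref{quant}. Then $\barq+c(1-\cdot)$ would be nondecreasing by Proposition~\ref{formula}. Near $0$ we have $\lam k>u'(0)\ge g$, so $H$ is strictly decreasing, and hence positive, there. Thus $\barq=0$ near $0$. This is a contradiction, since $c$ is strictly increasing.

The optimal behaviour can also differ. Let $\rho\equiv1$ and $1/2<\al<1$. For the balanced family, take $\barq\equiv x$, $\bars\equiv\int c\dd p$ and $\lam=\int g\dd p$. Since $g$ is decreasing and $h$ is constant, \eqref{system} holds, so holding cash is optimal. For the merged claim, the choice $\barq\equiv x$ gives $\int_{1/2}^1g\dd p>\int_0^{1/2}g\dd p$. Then $H(0)=0$ forces $H(1/2)<0$, so that investor strictly prefers some fair gamble to cash.

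The reason is that a balanced family makes the criterion concave in the payoff itself. This also yields existence without market completeness.

\begin{prop}
Let $\pr_0=0$, let $\pr_1,\dots,\pr_n$ be balanced, and let $u$ be bounded. Then $J_\al$ is concave on nonnegative random variables for every $\al\in[0,1]$. It attains its maximum on every nonempty convex set of such variables that is closed and bounded in probability. The maximizer is unique if $\al<1$.
\end{prop}

\begin{proof}
By Theorem~\ref{agg}, the best case equals $\sup_{S\preceq c}\E[u(X+S)]$. This is the supremum of a jointly concave function over a convex set of variables $S$, so it is concave in $X$. The worst case is an attained minimum of strictly concave functionals, so it is strictly concave. Since $u$ is bounded and Lipschitz, $J_\al$ is continuous in probability. By \cite[Lemma A1.1]{DS94}, a maximizing sequence has forward convex combinations that converge a.s.\ to a finite limit. This limit is optimal.
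\end{proof}

The set of nonnegative payoffs that can be superhedged from $x$ has these properties in any semimartingale market with an equivalent local martingale measure \cite[Proposition 3.1]{KS99}.

\subsection{Sharpness of the Balance Condition}

\begin{prop}\label{sharp}
Fix $n\ge2$, $\kappa\ge1$, $0<\al<1$ and $u$, and let $\pr_0=0$. Consider all families satisfying \eqref{slopes} with $l_i=1$ and $L_i=\kappa$. The following are equivalent.
\begin{itemize}
\item[(a)] $n\ge\max\{3,\kappa+1\}$.
\item[(b)] For each such family, every law below $c$ in convex order is attainable.
\item[(c)] For each such family, each market satisfying the assumptions of Section~\ref{sec:pf}, and each $x>0$, the value of \eqref{static} is $v(x)$.
\end{itemize}
\end{prop}

\begin{proof}
Theorem~\ref{agg} gives (a)$\Rightarrow$(b), and the proof of Lemma~\ref{rep} gives (b)$\Rightarrow$(c).

(b)$\Rightarrow$(a). If $n<\kappa+1$, let $\pr_1$ be uniform on $[0,\kappa]$ and the other claims uniform on $[0,1]$. A constant sum would confine $Y_1$ to an interval of length $n-1<\kappa$. So the constant $\int c\dd p$ is not attainable.

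If $n=2$, take two standard uniform claims and, as in \cite{MWW19}, a two-point law. The law with equal masses at $5/8$ and $11/8$ lies below $c(p)=2p$ in convex order. If $Y_1+Y_2$ had this law, then $Y_1\notin[1/4,3/4]$ would imply $Y_2\in[3/8,5/8]$. This is impossible, because these events have probabilities $1/2$ and $1/4$.

(c)$\Rightarrow$(b). Suppose that $\bars\in\sets$ is nonincreasing and right-continuous, and that its law is not attainable. Choose $w>c(1)$ and set
\[
\barq:=w-\bars,\qquad \lam k:=(1-\al)u'(\barq+c)+\al u'(w),
\]
where $\lam>0$ is fixed by $\int k\dd p=1$. The function $k$ is nonincreasing, bounded, and bounded away from zero. Let $\Phi$ be the standard normal distribution function. By martingale representation, $\rho:=k(\Phi(W_1(T)/\sqrt T))$ is the pricing kernel of a complete market with $r=0$, and \eqref{dual} holds. Put $x:=C(\barq)$. Since $H\equiv0$ and $h$ is constant, $(\barq,\bars)$ satisfies \eqref{system}. It is therefore the unique solution of \eqref{quant}.

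Assume that \eqref{static} has value $v(x)$. Take a maximizing sequence $X_j$, with sums $S_j$ of the claims that come within $1/j$ of the best case. Put $s_j(p):=Q_{S_j}(1-p)$. By Lemma~\ref{classical}(a), $\calJ(Q_{X_j},s_j)\to v(x)$. By Helly's theorem, a subsequence of these pairs converges a.e. Its limit solves \eqref{quant} by Lemma~\ref{exist}(a), so along it $S_j$ converges in law to $\bars$. But the couplings of the claims form a weakly compact set, so the set of attainable laws is weakly closed. This is a contradiction.
\end{proof}

\subsection{Arbitrary Bounded Claims}

Without balance, problem \eqref{quant} still gives a nearly optimal payoff. Label the claims so that $\pr_0$ has the largest range. Then $\Delta:=\max_{1\le i\le n}q_i(1)$ is the second largest range. The next bound is in the spirit of the asymptotic result of \cite{MW15}.

\begin{prop}\label{approx}
Let $n\ge1$, let the claims be bounded, and let $(\barq,\bars)$ solve \eqref{quant}. Then
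\[
J_\al\big(\barq(U)+\Delta\big)\ge v(x)\ge J_\al(X)
\]
for every $X$ that is feasible in \eqref{static}.
\end{prop}

\begin{proof}
The second inequality follows from Lemma~\ref{rep}. By Lemma~\ref{classical}(b), an enlarged space carries a uniform variable $U'$ with $\E[c(U')\mid U]=\bars(U)$. Conditionally on $U$, construct $Y_1,\dots,Y_n$ successively by quantile transforms. Give $Y_i$ the conditional law of $q_i(U')$, and make it anticomonotonic with $Y_1+\dots+Y_{i-1}$. Then $Y_i\sim\pr_i$.

If a nondecreasing and a nonincreasing function each have oscillation at most $\Delta$, so does their sum. By induction, the conditional range of $Y_1+\dots+Y_n$ is at most $\Delta$. Its conditional mean is $\bars(U)$, so $\Delta+Y_1+\dots+Y_n\ge\bars(U)$. Taking $Y_0=q_0(1-U)$ gives $J_\al(\barq(U)+\Delta)\ge\calJ(\barq,\bars)=v(x)$.
\end{proof}

\section{Concluding remarks}\label{sec:con}

We have extended the main theorem of Chen and Xu from one intractable claim to one bounded claim together with a balanced family, for a wider class of utilities and pricing kernels, and with existence proved. The extension rests on an exact convex order description of the attainable sums. For claims with common slope bounds, the number of claims that we require is the smallest possible.

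Some cases remain open. For unbalanced claims, including a general pair of claims, we have only the cash bound of Proposition~\ref{approx}. We do not know whether (B1) is best possible for unequal slope bounds, or whether the constant $2$ in (B2) can be lowered. When a nonconstant $\pr_0$ and a nonempty balanced family are both present, \eqref{system} characterizes the solution, but we have no formula like \eqref{many}.

\end{document}
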